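# Fractional order sensitivity for optimal control of semilinear parabolic equations with rough errors in the initial data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a tracking problem for a semilinear parabolic equation in dimension $N=2$ or $3$, with a monotone, Lipschitz, $\mathcal C^2$ nonlinearity $f$. The initial datum carries an error $\varepsilon h$, where $h$ is a measure or a white noise, and a term which does not depend on the control is removed from the cost. We show that, beyond its linear effect, the error acts as an explicit shift of the initial datum. For $N=3$ the shift has order $\varepsilon^{5/3}$ for a measure with atoms and $\varepsilon^{4/3}$ for white noise, and it is given by a fractional derivative of $f$. For $N=2$ its order is $\varepsilon^2\log(1/\varepsilon)$. Under uniqueness, a second order condition and polyhedricity, we expand the optimal value up to $o(\varepsilon^2)$. For three-dimensional white noise, nondegenerate box constraints and a slightly smoother $f$, we also find the term of order $\varepsilon^{4/3}$ in the optimal control.

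**Keywords:** optimal control, sensitivity analysis, white noise, measure data, fractional derivatives.

## 1. Introduction and assumptions

The initial state of a controlled diffusion process usually comes from measurements, and measurement errors are seldom smooth. Independent errors at many sensors are modelled by a white noise, and an undetected local release by a Dirac mass. One would like to know how such errors affect the optimal cost and the optimal control.

For smooth errors the answer is known. Bergounioux & Merabet (2000), using the method of Bonnans (1998), obtained a second order expansion of the optimal value for perturbations of the initial datum in $W_o^{1,q}(\Omega)$, $q>N$. They pointed out that measures would be more realistic. Differentiability of the value function with respect to $L^2$ data was later proved by Kunisch & Priyasad (2021) for stabilization problems, and by Domínguez Corella, Jork & Volkwein (2024) without a Tikhonov term. De Feo, Święch & Wessels (2023) obtained semiconcavity and $\mathcal C^{1,1}$ estimates in a negative norm under structural assumptions. Dirac masses and white noise do not belong to $H^{-1}(\Omega)$ when $N\ge2$, and the Hessian of the cost is in general undefined in these directions. In this paper we determine what takes the place of the second order term.

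For the equation alone, measure data go back to Brezis & Friedman (1983). White noise data have been studied in the plane by Gabriel, Rosati & Zygouras (2025) and Castillo & Dunlap (2025). Their equations are scaling critical and weakly coupled, and the nonlinearity is also averaged over a Gaussian field in an initial layer. The idea that power tails turn a Taylor remainder into a fractional derivative is classical in the theory of stable laws (Feller, 1971). To our knowledge, the expansions below are new, for the control problem and for the state equation.

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded domain of class $\mathcal C^{2+\gamma}$, $Q=\Omega\times]0,T[$ and $\Sigma=\partial\Omega\times]0,T[$. The state $y=y[u,g]$ solves

$$\partial_ty+Ay+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=g\ \text{ in }\Omega, \tag{1.1}$$

and the optimal value is

$$\mathcal V(g)=\min_{u\in\mathcal K}\ \frac12\int_Q(y[u,g]-z_d)^2\,dx\,dt+\frac\alpha2\int_Qu^2\,dx\,dt. \tag{$\mathcal P_g$}$$

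The following assumptions hold throughout.

- **(H1)** $Ay=-\operatorname{div}(a\nabla y)+a_oy$. The matrix $a$ is symmetric, uniformly elliptic and of class $\mathcal C^2(\overline\Omega)$, and $0\le a_o\in L^\infty(\Omega)$.
- **(H2)** $f\in\mathcal C^2(\mathbb R)$ and $0\le f'\le L$.
- **(H3)** $\bar g\in W_o^{1,q}(\Omega)$ with $N<q<\infty$, $z_d\in L^\infty(Q)$ and $\alpha>0$. The set $\mathcal K$ is nonempty, convex, closed and bounded in $L^q(Q)$.

For a rough error $h$ the cost may be infinite, because the free evolution $e^{-tA}h$ need not be square integrable. We therefore subtract $\frac12(e^{-tA}h)^2$ from the integrand and call $\mathcal W(h)$ the resulting optimal value for $g=\bar g+h$. This does not change the optimal controls when the cost is finite.

Here is a typical result. Let $N=3$, let $\xi$ be a white noise, and suppose that $(\mathcal P_{\bar g})$ has a unique solution, with adjoint state $\bar p$, which satisfies the second order sufficient condition. Then, almost surely,

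$$\mathcal W(\varepsilon\xi)=\mathcal V(\bar g)+\varepsilon\langle\bar p(0),\xi\rangle+\varepsilon^{4/3}\int_\Omega\bar p(x,0)\,b(x)\,dx+o(\varepsilon^{4/3}), \tag{1.2}$$

where

$$b(x)=\frac{\Gamma(1/3)}{2^{11/3}\,\pi\,(\det a(x))^{1/3}}\ \big[(-\partial^2)^{2/3}f\big](\bar g(x)). \tag{1.3}$$

The fractional Laplacian acts on the real function $f$. The bias $b$ is deterministic and depends on the values of $f$ on the whole line. The reason is that, however small $\varepsilon$ may be, the state takes arbitrarily large values during a time of order $\varepsilon^{4/3}$.

Section 2 deals with the state equation and Section 3 with the control problem for rough data. In Section 4 we compute the shift of the initial datum, without any second order assumption. Section 5 gives the expansions of the optimal value and of the optimal control.

## 2. Properties of the state equation

### 2.1. The linear equation

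We write $\|\cdot\|_{n,\Omega}$ and $\|\cdot\|_{n,Q}$ for the Lebesgue norms, $(\phi,\psi)=\int_Q\phi\psi$, and

$$\mathcal E=L^1(0,T;L^2(\Omega)),\qquad\mathcal Y=\mathcal C([0,T];L^2(\Omega)).$$

Let $(\kappa_j,e_j)$ be the Dirichlet eigenpairs of $A$, in increasing order and orthonormal in $L^2(\Omega)$. The kernel $G$ of $e^{-tA}$ is symmetric and satisfies (Aronson, 1968)

$$0\le G(t,x,x')\le Ct^{-N/2}e^{-c_o|x-x'|^2/t},\qquad\int_\Omega G(t,x,x')\,dx'\le1. \tag{2.1}$$

For $x\in\Omega$, $s>0$ and $\zeta\in\mathbb R^N$ we also have

$$\lim_{\tau\to0^+}\tau^NG(\tau^2s,x+\tau\zeta,x)=G_x^o(s,\zeta):=\frac{e^{-a(x)^{-1}\zeta\cdot\zeta/4s}}{(4\pi s)^{N/2}\sqrt{\det a(x)}}. \tag{2.2}$$

This is the leading term of the Levi parametrix (Friedman, 1964, Chapter 1). By the maximum principle, neither the boundary condition nor $a_o$ affects it.

For a measurable function $c$ with $0\le c\le L$, let $S_c\phi$ be the solution of $\partial_tz+Az+cz=\phi$ with zero initial and boundary data. Its adjoint $S_c^*$ solves the backward equation. We use the following classical facts (Ladyzhenskaya, Solonnikov & Ural'tseva, 1968), and their analogues for $S_c^*$.

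- For $\phi\in\mathcal E$, we have $S_c\phi\in\mathcal Y$, $|S_c\phi|\le S_0|\phi|$ and $\|S_c\phi(t)\|_{2,\Omega}\le\int_0^t\|\phi(s)\|_{2,\Omega}\,ds$.
- $S_c$ is bounded from $L^2(Q)$ to $\mathcal C([0,T];H^1_o(\Omega))$ and compact from $L^2(Q)$ to $\mathcal Y$.
- $S_c$ is compact from $L^n(Q)$ to $\mathcal C(\overline Q)$ if $n>1+N/2$.

### 2.2. Continuity and differentiability for rough data

For a formal series $h=\sum h_je_j$ we set $w_h(t)=\sum e^{-\kappa_jt}h_je_j$. The space of admissible errors is

$$X=\{h\mid w_h\in\mathcal E\},\qquad\|h\|_X=\|w_h\|_{\mathcal E}.$$

We have $w_h\in L^2(Q)$ if and only if $h\in H^{-1}(\Omega)$, so $H^{-1}(\Omega)\subset X$. A bounded measure $\mu$ also belongs to $X$, since (2.1) gives $\|w_\mu(t)\|_{2,\Omega}\le Ct^{-N/4}\|\mu\|$.

PROPOSITION 2.1 *For $u\in L^2(Q)$ and $h\in X$ there is a unique $\tilde y\in\mathcal Y$ such that*

$$\tilde y=w_{\bar g}+S_0\big(u-f(w_h+\tilde y)\big).$$

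*We set $y[u,\bar g+h]=w_h+\tilde y$. For two pairs of data,*

$$\|\tilde y_1-\tilde y_2\|_{\mathcal Y}\le e^{LT}\big(\|S_0(u_1-u_2)\|_{\mathcal Y}+L\|h_1-h_2\|_X\big). \tag{2.3}$$

Proof. The function $f$ is Lipschitz and $w_h\in\mathcal E$, so Picard iteration converges in $\mathcal Y$. Gronwall's lemma gives (2.3). ■

This is the usual solution when $h\in L^2(\Omega)$. Now set

$$R(s,r)=f(s+r)-f(s)-f'(s)r.$$

Given a reference state $y=y[u,\bar g+h_o]$, we write $S=S_{f'(y)}$ and $z_h=w_h-S(f'(y)w_h)$. Thus $z_h$ solves the linearized equation with initial value $h$. For $d\in L^2(Q)$ and $h\in X$ we put

$$\eta=y[u+d,\bar g+h_o+h]-y,\qquad\rho=\eta-w_h.$$

Subtracting the two state equations and using (2.3), we get

$$\eta=z_h+Sd-SR(y,\eta),\qquad\|\rho\|_{\mathcal Y}\le C(\|d\|_{2,Q}+\|h\|_X). \tag{2.4}$$

LEMMA 2.1 *Let $\tau_k\to0^+$, $v_k\rightharpoonup v$ in $L^2(Q)$ and $h_k\to h$ in $X$. Let $\rho_k$ correspond to the increments $(\tau_kv_k,\tau_kh_k)$. Then $\hat\rho_k:=\rho_k/\tau_k$ converges in $\mathcal Y$ to $\hat\rho:=z_h-w_h+Sv$.*

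Proof. By (2.4),

$$\hat\rho_k-\hat\rho=S(v_k-v)-S\big(f'(y)w_{h_k-h}\big)-\tau_k^{-1}SR\big(y,\tau_k(w_{h_k}+\hat\rho_k)\big).$$

The first two terms tend to $0$ in $\mathcal Y$. The function $R(s,\cdot)$ is $L$-Lipschitz, and $\tau_k^{-1}R(y,\tau_k(w_h+\hat\rho))\to0$ in $\mathcal E$ by dominated convergence. Therefore

$$\|(\hat\rho_k-\hat\rho)(t)\|_{2,\Omega}\le o(1)+L\int_0^t\|(\hat\rho_k-\hat\rho)(s)\|_{2,\Omega}\,ds$$

uniformly in $t$, and Gronwall's lemma applies. ■

### 2.3. The unperturbed states

For $u\in\mathcal K$ let $y_u=y[u,\bar g]$ and $p_u=S^*_{f'(y_u)}(y_u-z_d)$. The mapping $u\mapsto(y_u,p_u)$ is sequentially continuous from weak $L^q(Q)$ to $\mathcal C(\overline Q)^2$ (Bergounioux & Merabet, 2000, Theorem 2.3 and Corollary 2.1). Hence these pairs form a compact subset of $\mathcal C(\overline Q)^2$.

By (H2) there is $M$ such that, for $|s|\le\sup_u\|y_u\|_{\infty,Q}$ and all real $r,r'$,

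$$|f'(s+r)-f'(s)|\le M\min(|r|,1),\qquad|R(s,r+r')-R(s,r)|\le M(|r|+|r'|)\,|r'|. \tag{2.5}$$

Take $y_u$ as reference state. If $h$ is a measure and $\psi\in L^\infty(Q)$, or if $h\in L^2(\Omega)$ and $\psi\in L^2(Q)$, then

$$(z_h,\psi)=\int_{\overline\Omega}(S^*\psi)(x,0)\,dh(x). \tag{2.6}$$

Indeed, $(z_h,\psi)=(w_h,\psi-f'(y_u)S^*\psi)$, and $S_0^*(\psi-f'(y_u)S^*\psi)=S^*\psi$.

For any $h\in X$ we define $\langle p_u(0),h\rangle:=(y_u-z_d,z_h)$. This linear form is continuous on $X$. By (2.6) it is the usual pairing when $h$ is a measure.

## 3. The control problem with rough data

### 3.1. The cost functional

For $h\in X$ and $y=y[u,\bar g+h]=w_h+\tilde y$ we define

$$\begin{aligned}F(u,h)&=\frac12\int_Q\big[(y-z_d)^2-w_h^2\big]+\frac\alpha2\|u\|_{2,Q}^2\\&=\frac12\|\tilde y-z_d\|_{2,Q}^2+(w_h,\tilde y-z_d)+\frac\alpha2\|u\|_{2,Q}^2,\end{aligned}$$

and $\mathcal W(h)=\inf_{u\in\mathcal K}F(u,h)$. All the terms of the second line are finite. Moreover,

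$$\mathcal V(\bar g+h)=\mathcal W(h)+\tfrac12\|w_h\|_{2,Q}^2\qquad\text{if }h\in H^{-1}(\Omega). \tag{3.1}$$

LEMMA 3.1 *Let $u\in\mathcal K$, $d\in L^2(Q)$ and $h\in X$, and take $y_u$ as reference state. Then*

$$\begin{aligned}F(u+d,h)={}&F(u,0)+\langle p_u(0),h\rangle+(p_u+\alpha u,d)+\frac\alpha2\|d\|_{2,Q}^2\\&-(p_u,R(y_u,\eta))+(w_h,\rho)+\frac12\|\rho\|_{2,Q}^2.\end{aligned} \tag{3.2}$$

Proof. Since $\tilde y=y_u+\rho$, the tracking part of $F$ increases by $(y_u-z_d,\eta)+(w_h,\rho)+\frac12\|\rho\|^2_{2,Q}$. We insert (2.4) in the first term and use $S^*(y_u-z_d)=p_u$. ■

### 3.2. Existence and optimality conditions

PROPOSITION 3.1 *(i) For every $h\in X$, the functional $F(\cdot,h)$ attains its minimum on $\mathcal K$. A minimizer $u$, with state $y$ and adjoint state $p=S^*_{f'(y)}(y-z_d)$, satisfies*

$$(p+\alpha u,u'-u)\ge0\qquad\forall u'\in\mathcal K. \tag{3.3}$$

*(ii) $\mathcal W$ is Lipschitz on bounded subsets of $X$.*

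*(iii) If $h_k\to0$ in $X$ and $u_k$ minimizes $F(\cdot,h_k)$, then a subsequence of $(u_k)$ converges strongly in $L^2(Q)$ to a solution of $(\mathcal P_{\bar g})$.*

Proof. The set $\mathcal K$ is weakly sequentially compact in $L^2(Q)$. By (2.3) and the compactness of $S_0$, the tracking part of $F$ is sequentially continuous for the weak topology in $u$ and the strong topology in $h$. This gives existence. By Lemma 2.1, the derivative of $F(\cdot,h)$ in the direction $v$ is $(y-z_d,Sv)+\alpha(u,v)$, whence (3.3). Point (ii) follows from (2.3).

For (iii), let $u_k\rightharpoonup u$ along a subsequence. For every $u'\in\mathcal K$,

$$F(u,0)\le\liminf F(u_k,h_k)\le\limsup F(u_k,h_k)\le F(u',0).$$

So $u$ is optimal, and the choice $u'=u$ gives $\|u_k\|_{2,Q}\to\|u\|_{2,Q}$. ■

## 4. Sensitivity results of fractional order

### 4.1. The shift of the initial datum

The first nonlinear effect of an error $h$ is determined by the distribution of the large values of $w_h$.

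DEFINITION 4.1 *Let $1<\beta\le2$. We say that $h\in X$ has tails of order $\beta$ if there are bounded nonnegative measures $\nu_+,\nu_-$ on $\overline\Omega$ such that, for all $\phi\in\mathcal C(\overline Q)$,*

$$\Theta_\lambda^\pm(\phi):=\lambda^\beta\int_{\{\pm w_h>\lambda\}}\phi\,dx\,dt\ \longrightarrow\ \int_{\overline\Omega}\phi(x,0)\,d\nu_\pm(x)\qquad\text{as }\lambda\to\infty.$$

Let $k_\pm(s,r)=\pm(f'(s\pm r)-f'(s))$. For $\beta<2$ we set $\omega(\varepsilon)=\varepsilon^\beta$ and

$$D^\beta_\pm f(s)=\int_0^\infty k_\pm(s,r)\,\frac{dr}{r^\beta}=\beta\int_0^\infty\big[f(s\pm r)-f(s)\mp rf'(s)\big]\frac{dr}{r^{1+\beta}}.$$

These are continuous functions of $s$. Up to a positive factor they are the two Marchaud derivatives of $f$ of order $\beta$ (Samko, Kilbas & Marichev, 1993). The one-dimensional fractional Laplacian is

$$(-\partial^2)^{\beta/2}f=-\frac{\Gamma(\beta)\sin(\pi\beta/2)}{\pi}\,\big(D^\beta_+f+D_-^\beta f\big). \tag{4.1}$$

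For $\beta=2$ we set $\omega(\varepsilon)=\varepsilon^2\log(1/\varepsilon)$ and $D^2_\pm f=f''$. In both cases $\varepsilon^2=o(\omega(\varepsilon))$. The *shift* associated with $h$ is the measure

$$b_h=-D_+^\beta f(\bar g)\,\nu_+-D_-^\beta f(\bar g)\,\nu_-. \tag{4.2}$$

LEMMA 4.1 *Let $h$ have tails of order $\beta$. Then*

$$\lim_{\varepsilon\to0^+}\frac{(\psi,R(y_u,\varepsilon w_h))}{\omega(\varepsilon)}=-\int_{\overline\Omega}\psi(x,0)\,db_h(x),$$

*uniformly for $u\in\mathcal K$ and for $\psi$ in a compact subset of $\mathcal C(\overline Q)$.*

Proof. By compactness it suffices to treat sequences $\varepsilon\to0$ along which $y_u\to y$ and $\psi\to\psi_o$ uniformly. Note that $y(\cdot,0)=\bar g$.

Definition 4.1 with $\phi=1$ gives $|\Theta^\pm_\lambda(\phi)|\le C\min(1,\lambda^\beta)\|\phi\|_{\infty,Q}$ for all $\lambda>0$. Hence the limit in that definition persists if $\phi$ is replaced by a uniformly convergent sequence.

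For real $s$ and $w$ we have $R(s,w)=\sum_\pm\int_0^\infty k_\pm(s,r)\mathbf 1_{\{\pm w>r\}}\,dr$. Fubini's theorem yields

$$(\psi,R(y_u,\varepsilon w_h))=\varepsilon^\beta\sum_\pm\int_0^\infty\Theta^\pm_{r/\varepsilon}\big(\psi\,k_\pm(y_u,r)\big)\frac{dr}{r^\beta}. \tag{4.3}$$

Let $\beta<2$. By (2.5) the integrand is bounded by $C\min(r,1)r^{-\beta}$, which is integrable. For each $r$ it converges to $r^{-\beta}\int\psi_o(\cdot,0)k_\pm(\bar g,r)\,d\nu_\pm$. The result follows by dominated convergence.

Let $\beta=2$. The ranges $r<\varepsilon$ and $r>1$ contribute $O(\varepsilon^2)$ to (4.3). With $r=\varepsilon^\theta$, the remaining range contributes

$$\varepsilon^2\log(1/\varepsilon)\sum_\pm\int_0^1\Theta^\pm_{\varepsilon^{\theta-1}}\big(\psi\,\varepsilon^{-\theta}k_\pm(y_u,\varepsilon^\theta)\big)\,d\theta.$$

The integrand is bounded. For $0<\theta<1$ we have $\varepsilon^{\theta-1}\to\infty$, and $\varepsilon^{-\theta}k_\pm(y_u,\varepsilon^\theta)\to f''(y)$ uniformly. Dominated convergence applies again. ■

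THEOREM 4.1 *Let $h$ have tails of order $\beta$, and let $\varepsilon\to0^+$.*

*(i) For every $u\in\mathcal K$, with the linearization taken at $y_u$,*

$$y[u,\bar g+\varepsilon h]=y_u+\varepsilon z_h+\omega(\varepsilon)z_{b_h}+o(\omega(\varepsilon))\quad\text{in }L^1(Q).$$

*(ii) The optimal value satisfies*

$$\mathcal W(\varepsilon h)=\inf_{u\in\mathcal K}\big\{F(u,0)+\langle p_u(0),\varepsilon h+\omega(\varepsilon)b_h\rangle\big\}+o(\omega(\varepsilon)).$$

Proof. Take $d=0$ and the increment $\varepsilon h$. By (2.4) and (2.5), uniformly in $u\in\mathcal K$,

$$\|\rho\|_{\mathcal Y}=O(\varepsilon),\qquad\|R(y_u,\eta)-R(y_u,\varepsilon w_h)\|_{1,Q}=O(\varepsilon^2). \tag{4.4}$$

Hence (3.2) reads

$$F(u,\varepsilon h)=F(u,0)+\varepsilon\langle p_u(0),h\rangle-(p_u,R(y_u,\varepsilon w_h))+O(\varepsilon^2),$$

and (ii) follows from Lemma 4.1 with $\psi=p_u$.

For (i), let $\|\psi\|_{\infty,Q}\le1$. By (2.4), $(\eta-\varepsilon z_h,\psi)=-(R(y_u,\eta),S^*\psi)$. The functions $S^*\psi$ stay in a compact subset of $\mathcal C(\overline Q)$. By (4.4), Lemma 4.1 and (2.6), the last expression equals $\omega(\varepsilon)(z_{b_h},\psi)+o(\omega(\varepsilon))$, uniformly in $\psi$. ■

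The shift depends neither on the control nor on the cost. We now compute it for the two kinds of error.

### 4.2. Measures

Only the atoms contribute. A related phenomenon for limiting weak type estimates appears in Janakiraman (2006).

THEOREM 4.2 *Let $\mu$ be a bounded signed measure on $\Omega$, with atoms $\mu_i\delta_{x_i}$. Then $\mu$ has tails of order $\beta=1+2/N$, and*

$$b_\mu=-K_N\sum_i\frac{|\mu_i|^\beta}{(\det a(x_i))^{1/N}}\,D^\beta_{\operatorname{sign}\mu_i}f(\bar g(x_i))\,\delta_{x_i},\qquad K_N=\frac{(N/(N+2))^{N/2}}{2\pi(N+2)}.$$

Proof. We show that $\nu_\pm=K_N\sum_{\pm\mu_i>0}|\mu_i|^\beta(\det a(x_i))^{-1/N}\delta_{x_i}$.

**An upper estimate.** Let $\mu^*$ be the largest of the $|\mu_i|$, or $0$ if there is no atom. Since $\overline\Omega$ is compact, $\sup_x|\mu|(B(x,\delta))\to\mu^*$ as $\delta\to0$. So (2.1) gives

$$\limsup_{t\to0}t^{N/2}\|w_\mu(t)\|_{\infty,\Omega}\le C\mu^*.$$

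If $C'>C\mu^*$ and $\lambda$ is large, the set $\{|w_\mu|>\lambda\}$ is therefore contained in $\{t<(C'/\lambda)^{2/N}\}$. Each of its time sections has measure at most $\|\mu\|/\lambda$, by Chebyshev's inequality. Thus

$$\limsup_{\lambda\to\infty}\lambda^\beta\,\big|\{|w_\mu|>\lambda\}\big|\le\|\mu\|\,(C\mu^*)^{2/N}. \tag{4.5}$$

**Finite sums of atoms.** Choose disjoint closed balls in $\Omega$ centred at the $x_i$. Outside these balls $w_\mu$ is bounded. In the $i$-th ball, $w_\mu-\mu_iG(t,\cdot,x_i)$ is bounded. There we set

$$x=x_i+\lambda^{-1/N}\zeta,\qquad t=\lambda^{-2/N}s,\qquad dx\,dt=\lambda^{-\beta}d\zeta\,ds.$$

By (2.2), $w_\mu/\lambda\to\mu_iG^o_{x_i}(s,\zeta)$ pointwise. By (2.1), the rescaled sets $\{|w_\mu|>\lambda\}$ stay in a fixed bounded set. The level sets of $G^o_{x_i}$ are negligible, so

$$\Theta^\pm_\lambda(\phi)\to\sum_{\pm\mu_i>0}\phi(x_i,0)\,\big|\{|\mu_i|G^o_{x_i}>1\}\big|.$$

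A change of variables shows that the last volume is $|\mu_i|^\beta(\det a(x_i))^{-1/N}$ times the volume of the standard heat ball. With $B_1$ the unit ball of $\mathbb R^N$, that volume is

$$|B_1|\int_0^{1/4\pi}\Big(2Ns\log\frac1{4\pi s}\Big)^{N/2}ds=K_N.$$

**General case.** Let $\mu^n$ be the sum of the $n$ largest atoms, and let $0<\delta<1$. Up to a subset of $\{|w_{\mu-\mu^n}|>\delta\lambda\}$, the set $\{\pm w_\mu>\lambda\}$ lies between $\{\pm w_{\mu^n}>(1+\delta)\lambda\}$ and $\{\pm w_{\mu^n}>(1-\delta)\lambda\}$. For $\phi\ge0$ we let $\lambda\to\infty$, then $n\to\infty$, then $\delta\to0$. The exceptional set disappears by (4.5), since $(\mu-\mu^n)^*\to0$. The series converges since $\sum|\mu_i|^\beta<\infty$. ■

### 4.3. White noise

Let $\xi=\sum\xi_je_j$, where the $\xi_j$ are independent standard Gaussian variables.

THEOREM 4.3 *Almost surely, $\xi$ belongs to $X$ and has tails of order $\beta=4/N$. The shift $b_\xi$ is deterministic. For $N=3$ it is the function $b$ of (1.3). For $N=2$ it is*

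$$b_\xi=-\frac{f''(\bar g)}{8\pi\sqrt{\det a}}.$$

Proof. At time $t$, the field $w=w_\xi$ is centred Gaussian with covariance $G(2t,x,x')$. Its variance is $\sigma^2(x,t)=G(2t,x,x)\le Ct^{-N/2}$. Hence

$$\mathbb E\,\|w(t)\|_{n,\Omega}^n\le C_nt^{-nN/4}\qquad(1\le n<\infty), \tag{4.6}$$

and $\xi\in X$ almost surely. By symmetry it is enough to study $\Theta^+_\lambda$. Let $Z$ be a standard Gaussian variable and $\Psi(r)=\mathbb P(Z>r)$, so that $\Psi(r)\le e^{-r^2/2}$ for $r\ge0$.

**The mean.** With $t=\lambda^{-\beta}s$,

$$\mathbb E\,\Theta^+_\lambda(\phi)=\int_\Omega\int_0^{T\lambda^\beta}\phi(x,\lambda^{-\beta}s)\,\Psi\Big(\frac{\lambda}{\sigma(x,\lambda^{-\beta}s)}\Big)ds\,dx.$$

The argument of $\Psi$ is bounded below by a positive multiple of $s^{N/4}$. By (2.2) it converges to $(8\pi s)^{N/4}(\det a(x))^{1/4}$. Dominated convergence gives $\mathbb E\,\Theta_\lambda^+(\phi)\to\int\phi(\cdot,0)\,d\nu$, where

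$$d\nu=\frac{\mathbb E(Z_+^\beta)}{8\pi(\det a)^{1/N}}\,dx,\qquad\mathbb E(Z_+^\beta)=\frac{2^{\beta/2-1}}{\sqrt\pi}\,\Gamma\Big(\frac{\beta+1}2\Big). \tag{4.7}$$

**The variance.** If $(U,V)$ is a Gaussian pair, the correlation of a function of $U$ and a function of $V$ is at most $|\operatorname{corr}(U,V)|$ in absolute value (Gebelein, 1941). Therefore

$$\big|\operatorname{Cov}\big(\mathbf 1_{\{w(x,t)>\lambda\}},\mathbf 1_{\{w(x',t)>\lambda\}}\big)\big|\le G(2t,x,x')\,\vartheta(x,t)\,\vartheta(x',t),$$

where, for some $c_1>0$,

$$\vartheta=\frac{\Psi(\lambda/\sigma)^{1/2}}{\sigma}\le\frac1\lambda\cdot\frac\lambda\sigma\,e^{-\lambda^2/4\sigma^2}\le\frac C\lambda\,e^{-c_1\lambda^2t^{N/2}}.$$

We integrate in $x$ and $x'$, using $\int G\,dx'\le1$. Minkowski's inequality in $t$ then gives

$$\big(\operatorname{Var}\Theta_\lambda^+(\phi)\big)^{1/2}\le C\|\phi\|_{\infty,Q}\,\lambda^{\beta-1}\int_0^\infty e^{-c_1\lambda^2t^{N/2}}dt\le\frac{C\|\phi\|_{\infty,Q}}{\lambda}.$$

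**Almost sure convergence.** The variances are summable over integer $\lambda$, so the convergence holds almost surely along the integers. If $\phi\ge0$, then $\lambda^{-\beta}\Theta_\lambda^+(\phi)$ is nonincreasing in $\lambda$, and the convergence extends to real $\lambda$. We apply this to a countable family of nonnegative functions which contains $1$ and spans a dense subspace of $\mathcal C(\overline Q)$. This proves that $\nu_+=\nu_-=\nu$ almost surely.

For $N=2$ we have $\mathbb E(Z_+^2)=1/2$, and (4.2) gives $b_\xi$. For $N=3$, the duplication and reflection formulas give

$$\frac{\pi\,\mathbb E(Z_+^\beta)}{\Gamma(\beta)\sin(\pi\beta/2)}=2^{-\beta/2}\,\Gamma(1-\beta/2).$$

With $\beta=4/3$, relations (4.1), (4.2) and (4.7) yield (1.3). ■

## 5. Second order analysis

### 5.1. A quadratic auxiliary problem

Let $\bar u$ solve $(\mathcal P_{\bar g})$, with state $\bar y$ and adjoint state $\bar p$. From now on $S$ and $z_h$ refer to $\bar y$, and $m=1-\bar pf''(\bar y)$.

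Let $\mathcal R=\mathbb R_+(\mathcal K-\bar u)$. The critical cone is $C_2=\overline{\mathcal R}\cap(\bar p+\alpha\bar u)^\perp$, the closure being taken in $L^2(Q)$. The set $\mathcal K$ is *polyhedric* at $\bar u$ if $\mathcal R\cap(\bar p+\alpha\bar u)^\perp$ is dense in $C_2$ (Mignot, 1976; Haraux, 1977). For $v\in L^2(Q)$ and $h\in X$ we define

$$\mathsf Q(v,h)=\alpha\|v\|_{2,Q}^2+\int_Qm\,\big[(z_h+Sv)^2-w_h^2\big],\qquad\Lambda(h)=(\bar p,R(\bar y,w_h)).$$

The integral is finite because $z_h+Sv-w_h\in\mathcal Y$ and $w_h\in\mathcal E$, and $\mathsf Q(\cdot,h)$ is continuous. The auxiliary problem is

$$\mathsf V(h)=\inf\{\mathsf Q(v,h)\mid v\in C_2\}. \tag{$\mathcal Q_h$}$$

Throughout this section we assume:

- **(H4)** $\bar u$ is the only solution of $(\mathcal P_{\bar g})$, and $\mathsf Q(v,0)>0$ for all $v\in C_2\setminus\{0\}$.

LEMMA 5.1 *Let $\tau_k\to0^+$, $v_k\rightharpoonup v$ in $L^2(Q)$ and $h_k\to h$ in $X$. Then*

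$$\begin{aligned}F(\bar u+\tau_kv_k,\tau_kh_k)={}&\mathcal V(\bar g)+\tau_k\langle\bar p(0),h_k\rangle-\Lambda(\tau_kh_k)+\tau_k(\bar p+\alpha\bar u,v_k)\\&+\frac{\tau_k^2}2\Big[\mathsf Q(v,h)+\alpha\big(\|v_k\|_{2,Q}^2-\|v\|_{2,Q}^2\big)\Big]+o(\tau_k^2).\end{aligned}$$

Proof. We use (3.2) and the notation of Lemma 2.1, with $w_k=w_{h_k}$. First,

$$(w_k,\hat\rho_k)+\tfrac12\|\hat\rho_k\|_{2,Q}^2\to\tfrac12\int_Q\big[(w_h+\hat\rho)^2-w_h^2\big].$$

Next,

$$\frac{R(\bar y,\tau_k(w_k+\hat\rho_k))-R(\bar y,\tau_kw_k)}{\tau_k^2}=\hat\rho_k\int_0^1\frac{f'(\bar y+\tau_k(w_k+\theta\hat\rho_k))-f'(\bar y)}{\tau_k}\,d\theta.$$

This converges in measure to $\frac12f''(\bar y)[(w_h+\hat\rho)^2-w_h^2]$. By (2.5) it is dominated by $M(|w_k|+|\hat\rho_k|)|\hat\rho_k|$. The latter converges in $L^1(Q)$, because $w_k$ converges in $\mathcal E$ and $\hat\rho_k$ converges in $\mathcal Y$. So the quotient converges in $L^1(Q)$. Since $w_h+\hat\rho=z_h+Sv$, the lemma follows. ■

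### 5.2. Expansion of the optimal value

Once Lemma 5.1 is available, we can follow the scheme of Bonnans (1998) and Bergounioux & Merabet (2000). The new term $\Lambda$ does not depend on the control, so it cancels in every comparison.

THEOREM 5.1 *Assume (H4). Let $h\in X$, and let $u_\varepsilon$ minimize $F(\cdot,\varepsilon h)$ on $\mathcal K$.*

*(i) As $\varepsilon\to0^+$, we have $\|u_\varepsilon-\bar u\|_{2,Q}=O(\varepsilon)$ and*

$$\mathcal W(\varepsilon h)=\mathcal V(\bar g)+\varepsilon\langle\bar p(0),h\rangle-\Lambda(\varepsilon h)+O(\varepsilon^2).$$

*(ii) If $\mathcal K$ is polyhedric at $\bar u$, the remainder equals $\frac{\varepsilon^2}2\mathsf V(h)+o(\varepsilon^2)$. Every weak cluster point of $(u_\varepsilon-\bar u)/\varepsilon$ in $L^2(Q)$ is then a strong one and solves $(\mathcal Q_h)$.*

Proof. **The rate.** By Proposition 3.1, $u_\varepsilon\to\bar u$ in $L^2(Q)$. Suppose that $\tau_k=\|u_{\varepsilon_k}-\bar u\|_{2,Q}$ satisfies $\varepsilon_k/\tau_k\to0$. We may assume that $v_k=(u_{\varepsilon_k}-\bar u)/\tau_k\rightharpoonup v\in\overline{\mathcal R}$. Set $h_k=\varepsilon_kh/\tau_k$, which tends to $0$. We apply Lemma 5.1 to $(v_k,h_k)$ and to $(0,h_k)$. Optimality gives

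$$\frac2{\tau_k}(\bar p+\alpha\bar u,v_k)+\mathsf Q(v,0)+\alpha(1-\|v\|^2_{2,Q})\le o(1).$$

The first term is nonnegative by (3.3). Hence $v\in C_2$ and $\mathsf Q(v,0)+\alpha(1-\|v\|_{2,Q}^2)\le0$. Since $\|v\|_{2,Q}\le1$, this contradicts (H4) if $v\ne0$, and $\alpha>0$ if $v=0$.

**Lower and upper estimates.** Every sequence $\varepsilon_k\to0$ now has a subsequence along which $v_k=(u_{\varepsilon_k}-\bar u)/\varepsilon_k\rightharpoonup v$. Set

$$\Delta_k=\frac2{\varepsilon_k^2}\Big[\mathcal W(\varepsilon_kh)-\mathcal V(\bar g)-\varepsilon_k\langle\bar p(0),h\rangle+\Lambda(\varepsilon_kh)\Big].$$

By Lemma 5.1,

$$\Delta_k=\frac2{\varepsilon_k}(\bar p+\alpha\bar u,v_k)+\mathsf Q(v,h)+\alpha\big(\|v_k\|_{2,Q}^2-\|v\|_{2,Q}^2\big)+o(1), \tag{5.1}$$

so $\liminf\Delta_k\ge\mathsf Q(v,h)$. If $v'\in\mathcal R\cap(\bar p+\alpha\bar u)^\perp$, then $\bar u+\varepsilon_kv'\in\mathcal K$ for large $k$, and Lemma 5.1 gives $\limsup\Delta_k\le\mathsf Q(v',h)$. The choice $v'=0$ shows that $\Delta_k$ is bounded, which proves (i). By (5.1) it also shows that $v\in C_2$.

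Under polyhedricity we obtain

$$\limsup\Delta_k\le\mathsf V(h)\le\mathsf Q(v,h)\le\liminf\Delta_k.$$

These numbers are therefore equal, and (5.1) forces $\|v_k\|_{2,Q}\to\|v\|_{2,Q}$. This proves (ii). ■

COROLLARY 5.1 *Assume (H4).*

*(i) If $h$ has tails of order $\beta$, then*

$$\mathcal W(\varepsilon h)=\mathcal V(\bar g)+\varepsilon\langle\bar p(0),h\rangle+\omega(\varepsilon)\int_{\overline\Omega}\bar p(x,0)\,db_h(x)+o(\omega(\varepsilon)).$$

*This applies to every bounded measure and, almost surely, to white noise. In particular (1.2) holds.*

*(ii) If $h\in H^{-1}(\Omega)$ and $\mathcal K$ is polyhedric at $\bar u$, then*

$$\mathcal V(\bar g+\varepsilon h)=\mathcal V(\bar g)+\varepsilon\langle\bar p(0),h\rangle+\frac{\varepsilon^2}2\min_{v\in C_2}\Big\{\alpha\|v\|_{2,Q}^2+\int_Qm\,(z_h+Sv)^2\Big\}+o(\varepsilon^2).$$

Proof. Point (i) follows from Theorem 5.1 and Lemma 4.1. In (ii) we have $w_h\in L^2(Q)$, so $\varepsilon^{-2}\Lambda(\varepsilon h)\to\frac12\int_Q\bar pf''(\bar y)w_h^2$ by (2.5) and dominated convergence. We conclude with Theorem 5.1 and (3.1). ■

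REMARK 5.1 *Point (ii) extends the expansion of Bergounioux & Merabet (2000) to all directions in $H^{-1}(\Omega)$. The term $\langle\bar p(0),h\rangle$ is printed with the opposite sign in their formula (3.8), which also affects their (3.9). We have not used those two formulas.*

The fractional term is also present for regular data, where the original cost is finite, provided that enough modes are perturbed.

COROLLARY 5.2 *Assume (H4) and $N=3$. Let $\xi^n=\sum_{j\le n}\xi_je_j$, where $n=n(\varepsilon)$ and $n\varepsilon^2\to\infty$. Then, with a remainder understood in probability,*

$$\mathcal V(\bar g+\varepsilon\xi^n)=\mathcal V(\bar g)+\varepsilon\langle\bar p(0),\xi^n\rangle+\frac{\varepsilon^2}2\|w_{\xi^n}\|_{2,Q}^2+\varepsilon^{4/3}\langle\bar p(0),b\rangle+o(\varepsilon^{4/3}).$$

Proof. By (2.1), $\sum_je^{-\kappa_jt}\le Ct^{-3/2}$. The choice $t=1/\kappa_n$ gives $n\le C\kappa_n^{3/2}$. Hence

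$$\mathbb E\|\xi-\xi^n\|_X\le C\int_0^\infty e^{-\kappa_nt/2}\,t^{-3/4}dt\le Cn^{-1/6}=o(\varepsilon^{1/3}).$$

Since $\|\xi^n\|_X\le\|\xi\|_X$, the result follows from (1.2), Proposition 3.1(ii) and (3.1). ■

### 5.3. Expansion of the optimal control

We now take $N=3$ and $\mathcal K=\{u\mid u_a\le u\le u_b\}$, with constants $u_a<u_b$. We assume in addition:

- **(H5)** $f''$ is locally Hölder continuous with exponent $1/2$, and
$$\big|\{\min(|\bar p+\alpha u_a|,|\bar p+\alpha u_b|)\le\tau\}\big|=o(\tau^{2/3})\quad\text{as }\tau\to0^+.$$

Let $\chi$ be the indicator function of $I=\{u_a<-\bar p/\alpha<u_b\}$. By (H5), $\bar p+\alpha\bar u\ne0$ almost everywhere outside $I$, so $C_2=L^2(I)$. On this space, $\mathcal H=\alpha\,\mathrm{Id}+\chi S^*mS$ is a compact perturbation of $\alpha\,\mathrm{Id}$. It is positive definite by (H4), hence invertible. For $h\in X$, the unique solution of $(\mathcal Q_h)$ is

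$$v_h=-\mathcal H^{-1}\chi S^*(mz_h).$$

THEOREM 5.2 *Assume (H4) and (H5). Let $u_\varepsilon$ minimize $F(\cdot,\varepsilon\xi)$ on $\mathcal K$, and let $b$ be given by (1.3). Then, almost surely,*

$$u_\varepsilon=\bar u+\varepsilon v_\xi+\varepsilon^{4/3}v_b+o(\varepsilon^{4/3})\quad\text{in }L^2(Q).$$

Proof. Let $w=w_\xi$ and $\mathcal E_\infty=L^1(0,T;L^\infty(\Omega))$. By (2.1), $\|w(t)\|_{\infty,\Omega}\le Ct^{-3/16}\|w(t/2)\|_{8,\Omega}$. So (4.6) shows that, almost surely,

$$w\in\mathcal E_\infty,\qquad\int_0^Tt^{1/2}\|w(t)\|_{3,\Omega}^{3/2}\,dt<\infty. \tag{5.2}$$

We fix a realization for which (5.2) and Theorem 4.3 hold. Let $y_\varepsilon$ and $p_\varepsilon$ be the state and adjoint state of $u_\varepsilon$. We set

$$d=u_\varepsilon-\bar u,\qquad\eta=y_\varepsilon-\bar y=\varepsilon w+\rho,\qquad\varphi=p_\varepsilon-\bar p,\qquad e=f'(y_\varepsilon)-f'(\bar y).$$

**Uniform estimates.** Theorem 5.1 and (2.4) give $\|d\|_{2,Q}+\|\rho\|_{\mathcal Y}=O(\varepsilon)$. We have $\rho=S_0(d-f(y_\varepsilon)+f(\bar y))$, and the source is $O(\varepsilon)$ in $\mathcal E$. The norm of $e^{-tA}$ from $L^2(\Omega)$ to $L^\infty(\Omega)$ is at most $Ct^{-3/4}$. Hence $\rho$, and then $\eta$, are $O(\varepsilon)$ in $\mathcal E_\infty$. Since $\varphi=S^*_{f'(y_\varepsilon)}(\eta-e\bar p)$ and $|e|\le M|\eta|$, we get $\|\varphi\|_{\infty,Q}=O(\varepsilon)$.

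By (3.3), $u_\varepsilon$ is the pointwise projection of $-p_\varepsilon/\alpha$ onto $[u_a,u_b]$, and similarly for $\bar u$. So $d=-\chi\varphi/\alpha$ except where $-\bar p/\alpha$ is within $O(\varepsilon)$ of a bound. That set has measure $o(\varepsilon^{2/3})$ by (H5), and both sides are $O(\varepsilon)$ on it. Therefore

$$\alpha d=-\chi\varphi+o(\varepsilon^{4/3})\quad\text{in }L^2(Q). \tag{5.3}$$

**The adjoint state.** Write $e=f''(\bar y)\eta+e_1$. By (H2) and (H5), $|e_1|\le C|\eta|^{3/2}$. The equation for $\varphi$ becomes

$$\varphi=S^*(m\eta)-S^*(\bar pe_1)-S^*(e\varphi).$$

The last term is $O(\varepsilon^2)$ in $L^2(Q)$, because $\|e\varphi\|_{\mathcal E}=O(\varepsilon^2)$. For the middle term we use $\|Sv(t)\|_{2,\Omega}\le t^{1/2}\|v\|_{2,Q}$ and duality:

$$\|S^*(\bar pe_1)\|_{2,Q}\le C\int_0^Tt^{1/2}\|\eta(t)\|_{3,\Omega}^{3/2}\,dt=O(\varepsilon^{3/2}).$$

The last estimate follows from (5.2) and from $\|\rho(t)\|_{3,\Omega}^{3/2}\le\|\rho(t)\|_{2,\Omega}\|\rho(t)\|_{\infty,\Omega}^{1/2}$.

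**The shift.** By (2.4), $\eta=\varepsilon z_\xi+Sd-SR(\bar y,\eta)$. Let $\|v\|_{2,Q}\le1$. Then $mSv$ is bounded in $L^6(Q)$, so $S^*(mSv)$ stays in a compact subset of $\mathcal C(\overline Q)$. Estimate (4.4) remains valid here, since $\|\rho\|_{\mathcal Y}=O(\varepsilon)$. With Lemma 4.1 and (2.6) we obtain, uniformly in $v$,

$$-\big(S^*(mSR(\bar y,\eta)),v\big)=-\big(R(\bar y,\eta),S^*(mSv)\big)=\varepsilon^{4/3}(z_b,mSv)+o(\varepsilon^{4/3}).$$

Altogether,

$$\varphi=S^*(mSd)+\varepsilon S^*(mz_\xi)+\varepsilon^{4/3}S^*(mz_b)+o(\varepsilon^{4/3})\quad\text{in }L^2(Q).$$

By (5.3), $d=\chi d+o(\varepsilon^{4/3})$ and

$$\mathcal H(\chi d)=-\chi S^*\big(m(\varepsilon z_\xi+\varepsilon^{4/3}z_b)\big)+o(\varepsilon^{4/3}).$$

It remains to apply $\mathcal H^{-1}$. ■

### 5.4. An example

We check that the assumptions are compatible and that the new terms can be nonzero. Let $f$ be smooth, convex and not affine, and let it satisfy (H2). Take box constraints with $u_a<0<u_b$, and a constant target $z_d>\sup_u\|y_u\|_{\infty,Q}$.

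The functions $y_u$ and $p_u$ are uniformly bounded and do not depend on $\alpha$. For large $\alpha$, therefore, $F(\cdot,0)$ is strongly convex on $\mathcal K$, and $-\bar p/\alpha$ stays at a positive distance from both bounds. So (H4) and (H5) hold, with $I=Q$. By the strong maximum principle, $\bar p<0$ in $\Omega\times[0,T[$, and hence $m\ge1$.

Let $N=3$. Since $f$ is convex and not affine, $(-\partial^2)^{2/3}f<0$ everywhere, so $b<0$. It follows that $\langle\bar p(0),b\rangle>0$. Also $S^*(mz_b)<0$ in $Q$, so $v_b\ne0$. Thus the exponent $4/3$ is exact, both in (1.2) and in Theorem 5.2.

This remains true if $f$ vanishes on a neighborhood of the range of all the states $y_u$. The problem is then exactly linear-quadratic for all small errors in $L^\infty(\Omega)$. Consequently, no formula involving only the derivatives of $f$ along the optimal state can describe the effect of white noise.

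Let $N=2$, and suppose that $f''(\bar g(x_o))>0$ at some $x_o\in\Omega$. For $h=\delta_{x_o}$, the term of order $\varepsilon^2\log(1/\varepsilon)$ in Corollary 5.1(i) is positive. This direction belongs to $H^{-s}(\Omega)$ for every $s>1$. Hence $H^{-1}(\Omega)$ is the largest space of the scale $H^{-s}(\Omega)$ in which $\mathcal W$ always has a second order expansion along every direction.
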